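\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\epsilon}
\newcommand{\mm}{\mathfrak m}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}

\title{Diffusion condensation, mean curvature flow,\\ and the onset of shattering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion condensation coarse-grains a point cloud by repeatedly building a diffusion operator and applying it to the coordinates. In experiments it either contracts the data along their manifold or shatters them into clumps. We identify the large-sample limit of the process and the number of steps for which this limit is valid. Consider $N$ random points on a closed submanifold of dimension $m$ and any codimension, the density-normalized Gaussian kernel of bandwidth $\e$, and diffusion time $\tau$. Geometrically, we prove that the points follow mean curvature flow, while the flow is smooth and embedded, for $(1-o(1))T_*$ steps. Here $T_*=\log(N\e^{m/2})/(2\log\Lambda_\tau)$, and $\Lambda_\tau\le1+2/e$ is explicit. This holds for every polynomial bandwidth above the connectivity scale, and it yields the flow on a fixed time interval once $\tau\e\ge C/\log N$. Spectrally, we show that $\Lambda_\tau$ is the rate at which the process amplifies its own sampling noise. For fixed $\tau$, density fluctuations of order one appear at step $(1+o(1))T_*$ on every manifold. We also show that for $\tau\e\le c/\log N$ the limit can fail macroscopically, even for almost equally spaced points on a circle. Topologically, we deduce that the persistence diagrams of the process converge to those of the flow, up to and beyond extinction for plane curves and convex hypersurfaces.
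\end{abstract}

\section{Introduction}

Much of manifold learning rests on one limit theorem: a suitably normalized random walk on a point cloud approximates heat diffusion on the manifold from which the points were drawn \cite{CL}. The same holds when the manifold changes in time in a prescribed way \cite{MH}. Diffusion condensation \cite{Br,Hu} closes a feedback loop. The walk moves the points, and the moved points define the next walk. After one step the data are no longer an independent sample from a given manifold, so these limit theorems do not say what the process computes.

In this paper, we answer that question for the density-normalized Gaussian kernel. The Laplacian of the coordinates of a submanifold is its mean curvature vector, so the natural candidate is mean curvature flow. The obstacle is that the algorithm is an unstable discretization of this flow. Each step multiplies density waves at the scale of the bandwidth by a fixed factor, however large the sample is. We compute this factor and control the nonlinear process until the waves become large. This gives a budget of $T_*\asymp\log N$ steps. A large diffusion time carries the data through a macroscopic stretch of the flow within the budget, while a small one exhausts it before the manifold has moved.

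Section~\ref{s:dc} describes the process and states the results. Section~\ref{s:geo} treats the geometry of the process without sampling noise. Section~\ref{s:spec} analyzes the amplification of noise and proves the main theorems. Section~\ref{s:top} draws topological consequences. Technical lemmas are proved in the appendices.

\section{Diffusion condensation}\label{s:dc}

\subsection{Notation and setup}

Let $M$ be a closed connected smooth manifold of dimension $m$, with a probability measure $\mu$ that has a smooth positive density. An embedding $G:M\to\R^d$ induces a metric, a volume $\vol_G$, a Laplacian $\Delta_G\le0$, and a density $\varrho_G=d\mu/d\vol_G$. Fix a smooth family of embeddings $F_s$, $0\le s\le S$, that moves by \emph{mean curvature flow},
\[
\partial_sF_s=\Delta_{F_s}F_s ,
\]
and write $\varrho_s=\varrho_{F_s}$. Every smooth embedding $F_0$ starts such a flow for some $S>0$.

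Draw $p_1,\dots,p_N$ independently from $\mu$ and put $x_0(i)=F_0(p_i)$. With $k(x,y)=(4\pi\e)^{-m/2}e^{-|x-y|^2/4\e}$, the datasets $\mathsf X_t=(x_t(i))_{i\le N}$ are defined by
\begin{equation}\label{alg}
q_t(i)=\frac1N\sum_jk(x_t(i),x_t(j)),\qquad
\mathbf K_t(i,j)=\frac{k(x_t(i),x_t(j))}{q_t(i)q_t(j)},\qquad
\mathsf X_{t+1}=\mathbf P_t^\tau\mathsf X_t ,
\end{equation}
where $\mathbf P_t$ is $\mathbf K_t$ with its rows normalized to sum to one. The prefactor of $k$ cancels, so the algorithm does not need to know $m$. This is the algorithm of \cite{Br,Hu} with a fixed bandwidth and no merging; their $\e$ is our $4\e$. We write $\mathbf P^{(t-1)}=\mathbf P_{t-1}^\tau\cdots\mathbf P_0^\tau$.

Except in Theorem~\ref{t:circle}, we let $N\to\infty$ with
\[
\e=N^{-\alpha}\quad(0<\alpha<2/m\text{ fixed}),\qquad h:=\tau\e\to0 .
\]
The integer $\tau\ge1$ may depend on $N$. The number $n=N\e^{m/2}$, a positive power of $N$, is the order of the number of neighbors of a point. \emph{With high probability} means with probability tending to one. Define
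\[
\mm(\xi)=\mm_\tau(\xi)=1+2\xi e^{-\xi}(1-e^{-\tau\xi}),\qquad
\Lambda=\Lambda_\tau=\max_{\xi\ge0}\mm(\xi),\qquad
T_*=\frac{\log n}{2\log\Lambda},
\]
and $\ell=1+\log\tau$. The constant $\Lambda_\tau$ increases from $\Lambda_1\approx1.52$ to $\Lambda_\infty=1+2/e$.

\subsection{Related work and open questions}

Brugnone et al.\ \cite{Br} introduced diffusion condensation. They observed that a randomly sampled circle forms clusters while an equally spaced one does not, and they conjectured that variation of density or curvature suffices to create clusters. Huguet et al.\ \cite{Hu} gave conditions under which a fixed dataset converges to a point. Their experiments show that raising $\tau$ replaces shattering by contraction along the manifold. The process is a relative of blurring mean shift, whose convergence for fixed $N$ is studied in \cite{Ch,YT}.

The link between such iterations and mean curvature appears in manifold denoising \cite{HM} and in geometry processing \cite{Di}. Some algorithms suppress tangential motion by estimating tangent planes \cite{Di,WC}. Buet and Rumpf \cite{BR} proved consistency and barrier properties for a point cloud scheme based on varifolds. For meshes, Dziuk's method \cite{Dz} also diffuses the coordinates in a frozen metric, and convergence results for finite element schemes include \cite{KLL,Li,BK,BL}. None of these results covers \eqref{alg}, whose tangential motion is present and unstable.

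Linear instability has been used to predict cluster formation in opinion dynamics \cite{GPY}. Closest to our Theorem~\ref{t:onset} is the work of Bruno, Pasqualotto and Agazzi \cite{BPA}. For self-attention dynamics on a fixed sphere with a fixed kernel, they follow the dominant mode from size $N^{-1/2}$ into the nonlinear regime. In our setting the manifold moves, the bandwidth vanishes, and one step may contain polynomially many steps of the walk.

Two questions remain. What geometric evolution does diffusion condensation approximate? For how long, and for which $\tau$, does it do so?

\subsection{Theoretical contributions}

Our first result identifies the limit of the points, of their density, and of the time-inhomogeneous Markov chain.

\begin{theorem}[Mean curvature limit]\label{t:limit}
Fix $\eta\in(0,1)$ and a smooth solution of $\partial_sf_s=\Delta_{F_s}f_s$ on $[0,S]$. With high probability, for all $i$ and all $t\le\min\{(1-\eta)T_*,S/h\}$,
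\[
|x_t(i)-F_{th}(p_i)|+|q_t(i)-\varrho_{th}(p_i)|+|(\mathbf P^{(t-1)}f_0)(i)-f_{th}(p_i)|\le Ch+n^{-\eta^2/3}.
\]
In particular, the process converges to mean curvature flow on all of $[0,S]$ if
\begin{equation}\label{window}
\liminf\ \tau\e\log(N\e^{m/2})>2S\log(1+2/e).
\end{equation}
\end{theorem}

The second result shows that $T_*$ is the correct number of steps, including the constant.

\begin{theorem}[Onset of shattering]\label{t:onset}
Suppose $h\le N^{-a}$ for some fixed $a>0$. There are $c>0$ and a deterministic step $t=(1+o(1))T_*$ such that, with high probability,
\[
\max_i\frac{q_t(i)}{\varrho_{th}(p_i)}\ge1+\frac c{\ell^2},\qquad
\min_i\frac{q_t(i)}{\varrho_{th}(p_i)}\le1-\frac c{\ell^2}.
\]
\end{theorem}

For fixed $\tau$, including the usual choice $\tau=1$, the two theorems give a sharp transition. The first step at which the density has relative error $c/\ell^2$, a constant, is $(1+o(1))T_*$, whatever the manifold and the sampling density. The third result shows that, for every $\tau$, the instability can change the macroscopic motion once the number of steps exceeds a large multiple of $\log N$. Recall that the unit circle shrinks to radius $\sqrt{1/2}$ at time $1/4$.

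\begin{theorem}[Failure of the limit]\label{t:circle}
There are absolute constants $c,C>0$ with the following property. Let $\e\le c$, $N_0\ge C\e^{-1/2}$ and $h\log N_0\le c$. For some $N\in[N_0,2N_0]$, the vertices of a regular $N$-gon can be moved along the unit circle, each by at most $1/N$, so that \eqref{alg} started from them satisfies
\[
\min_i|x_t(i)|\ge\sqrt{1/2}+c\qquad\text{at }t=\lfloor1/(4h)\rfloor .
\]
\end{theorem}

The proofs borrow three general ideas: approximate solutions of high order \cite{St}, separation of the normal error from reparametrization (compare \cite{BL}), and comparison of an unstable nonlinear evolution with a growing linear solution \cite{GS}. The main new estimate is Proposition~\ref{p:quad}. It uses reversibility to linearize $\mathbf P_t^\tau$ with a loss that is only logarithmic in $\tau$.

\section{Geometric properties of the noiseless process}\label{s:geo}

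For a smooth map $G:M\to\R^d$ and a probability measure $\lambda$ on $M$, set
\begin{gather*}
q_{G,\lambda}(p)=\int k(G(p),G(p'))\,\lambda(dp'),\\
P_{G,\lambda}f(p)=\frac{\int k(G(p),G(p'))\,f(p')\,q_{G,\lambda}(p')^{-1}\lambda(dp')}{\int k(G(p),G(p'))\,q_{G,\lambda}(p')^{-1}\lambda(dp')},
\qquad \Psi_\lambda(G)=P_{G,\lambda}^\tau G .
\end{gather*}
Let $\mu_N$ be the empirical measure of the $p_i$. The smooth maps $X_0=F_0$, $X_{t+1}=\Psi_{\mu_N}(X_t)$ extend the process to all of $M$, since $X_t(p_i)=x_t(i)$. In this section we construct an almost exact orbit of $\Psi_\mu$ near the flow. We do so by comparing $\Psi_\mu$ with
\[
\Phi(G)=e^{h\Delta_G}G .
\]

Distances and norms on $M$ refer to the metric of $F_0$. A family of embeddings is \emph{bounded} if it is bounded in every $C^k$ and uniformly bi-Lipschitz. For smooth functions, $O(b)$ means a bound $C_kb$ in every $C^k$ for large $N$, unless another norm is named. Constants are uniform over bounded families and do not depend on $N$, $\tau$ or $t$. The first two lemmas are proved in Appendix~\ref{a:geo}.

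\begin{lemma}\label{l:exp}
Let $G$ and $f$ range over bounded families, and let $P=P_{G,\mu}$.
\begin{enumerate}
\item[(a)] $q_{G,\mu}=\varrho_G+O(\e)$ and $Pf=f+\e\Delta_Gf+O(\e^2)$. These expansions can be differentiated along bounded smooth variations of $G$.
\item[(b)] $P^jf=e^{j\e\Delta_G}f+O(h\e)$ for $j\le\tau$.
\item[(c)] There are maps $\Theta_l(h,G)$ with values in $C^\infty$, smooth in $G$ and in $h\in[0,1]$, such that $\Theta_0(0,G)=\Delta_GG$ and, for every $K$,
\[
\Phi(G)=G+h\Theta_0(h,G),\qquad
\Psi_\mu(G)=\Phi(G)+h\sum_{1\le l<K}\e^l\Theta_l(h,G)+O(\e^K).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:hol}
For $k>m/2+2$ and $\|u\|_{H^k}\le c_k$, we have
$\|\Phi(G+u)-\Phi(G)-D\Phi(G)u\|_{H^k}\le C_k\|u\|_{H^k}^2$.
\end{lemma}

Unlike $\Psi_\mu$, the map $\Phi$ commutes with reparametrization. This is what makes it stable.

\begin{lemma}\label{l:stab}
Let $(G_t)_{t\le S/h}$ be bounded, with $G_{t+1}=\Phi(G_t)+O(h^2)$. If $u_0=0$ and $u_{t+1}=D\Phi(G_t)u_t+r_t$, then for even $k\ge2$,
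\[
\|u_t\|_{H^k}\le C_kh^{-2}\max_{j<t}\|r_j\|_{H^k},\qquad
\|u_t\|_{H^k}\le C_kh^{-1}\max_{j<t}\|r_j\|_{H^{k+2}} .
\]
\end{lemma}

\begin{proof}
Write $u_t=dG_tV_t+w_t$, where $V_t$ is a vector field and $w_t$ is normal. Since $\Phi(G\circ\varphi)=\Phi(G)\circ\varphi$ for diffeomorphisms $\varphi$,
\[
D\Phi(G_t)\,dG_tV=d(\Phi(G_t))V=(dG_{t+1}+O(h^2))V .
\]
Now let $w$ be normal to $G=G_t$. Then $D\Phi(G)w=y(h)$, where
\[
\partial_sy=\Delta_Gy+\dot\Delta\,e^{s\Delta_G}G,\qquad y(0)=w,
\]
and $\dot\Delta$ is the variation of the Laplacian. The variation of the metric is $-2\langle w,\nabla^2G\rangle$, which contains no derivative of $w$. So the forcing has $H^{k-1}$ norm at most $C\|w\|_{H^k}$.

Let $\Pi,\Pi^\perp$ be the tangent and normal projections, and put
\[
A=\Pi(1-\Delta_G)\Pi+\Pi^\perp(1-\Delta_G)\Pi^\perp,\qquad\|y\|_G=\|A^{k/2}y\|_{L^2(\vol_G)} .
\]
The operator $A\ge1$ is self-adjoint, commutes with $\Pi$, and differs from $-\Delta_G$ by a first-order operator. Hence $\|\cdot\|_G$ is equivalent to the $H^k$ norm, $\Pi^\perp$ is an orthogonal projection for it, and
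\[
\partial_s\|y\|_G^2\le-c\|y\|_{H^{k+1}}^2+C\|y\|_{H^{k+1}}(\|y\|_G+\|w\|_G)\le C(\|y\|_G^2+\|w\|_G^2).
\]
Thus $\|y(s)\|_G\le(1+Ch)\|w\|_G$ for $s\le h$. Using this bound with $k+2$ in the equation gives $\|y(h)-w\|_{H^k}\le Ch\|w\|_{H^{k+2}}$. The norms and projections of $G_t$ and $G_{t+1}$ differ by $O(h)$, so
\begin{align*}
\|w_{t+1}\|_{G_{t+1}}&\le(1+Ch)\|w_t\|_{G_t}+Ch^2\|V_t\|_{H^k}+C\|r_t\|_{H^k},\\
\|V_{t+1}-V_t\|_{H^k}&\le Ch^2\|V_t\|_{H^k}+C\min\{\|w_t\|_{H^k},h\|w_t\|_{H^{k+2}}\}+C\|r_t\|_{H^k}.
\end{align*}
Gronwall's inequality bounds $\|w_t\|_{G_t}+h\|V_t\|_{H^k}$ by $Ch^{-1}\max_{j<t}\|r_j\|_{H^k}$, which gives the first claim. Inserting the resulting bound on $\|w_t\|_{H^{k+2}}$ in the second line gives the other.
\end{proof}

\begin{proposition}\label{p:ref}
For every $K$ there are embeddings $G_t=F_{th}+O(h)$, $t\le S/h$, with $G_0=F_0$ and $G_{t+1}=\Psi_\mu(G_t)+O(\e^K)$.
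\end{proposition}

\begin{proof}
The sequence $G_t=F_{th}$ has defect $r_t=\Phi(G_t)-G_{t+1}=O(h^2)$. Given a sequence with defect $O(h^j)$, $j\ge2$, add to it the solution $u_t=O(h^{j-1})$ from Lemma~\ref{l:stab}. By Lemma~\ref{l:exp}(c) the new defect is $O(h\cdot h^{2j-2})$. Two such corrections give defect $O(h^5)$.

Write the exact orbit of $\Phi$ as this sequence plus $u_t$. For every large even $k$, Lemmas~\ref{l:hol} and~\ref{l:stab} give
\[
\|u_t\|_{H^k}\le Ch^{-2}\bigl(h^5+\max_{j<t}\|u_j\|_{H^k}^2\bigr).
\]
By induction $u_t=O(h^3)$, so the exact orbit is $F_{th}+O(h)$.

As an orbit of $\Psi_\mu$ it has defect $O(h\e)$. Given a sequence whose $\Psi_\mu$-defect is $r_t=O(h\e^j)$, $j\ge1$, again add the solution $u_t=O(\e^j)$ from Lemma~\ref{l:stab}. That lemma applies because $\e\le h$. By Lemma~\ref{l:exp}(c) the new defect is $O(h\e^{2j}+h\e^{j+1})$. Repeat this $K$ times.
\end{proof}

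\section{Spectral properties of the sampled process}\label{s:spec}

\subsection{A flat example}

We begin with a formal computation that explains $\mm$. Take the density $1+\rho$ on $\R^m$, with $\rho$ small, and let $E=e^{\e\Delta}$. The estimated density is $1+E\rho$, so normalization leaves the fluctuation $(1-E)\rho$. One step of the walk then has drift $2\e\nabla E(1-E)\rho$, and $\tau$ steps have drift
\[
(1+E+\dots+E^{\tau-1})\,2\e\nabla E(1-E)\rho=2\e\nabla E(1-E^\tau)\rho .
\]
Moving the points by this field replaces $\rho$ by $\mm(-\e\Delta)\rho$. Sampling noise has size $n^{-1/2}$ at the scale $\sqrt\e$, and $\Lambda^{T_*}n^{-1/2}=1$. The rest of the section makes this rigorous.

\subsection{One step of the general process}

Fix $G$ in a bounded family. Write $\Delta=\Delta_G$ and $E=e^{\e\Delta}$, and take gradients and divergences in the metric of $G$. We identify a function $f$ with the measure $f\vol_G$. Let $J=2m$ and
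\[
|f|_k=\sum_{j\le k}\e^{j/2}\|\nabla^jf\|_\infty,\qquad\|u\|=\|u\|_\infty+|\nabla u|_J .
\]
For a signed measure $\sigma$ on $M$, let $\|\sigma\|_*$ be the least constant such that
\[
\Bigl|\int\phi\,d\sigma\Bigr|\le\|\sigma\|_*\,\e^{m/2}|\phi|_m
\]
for all $\phi$ supported in a ball of radius $\sqrt\e$. For a signed measure $\Omega$ on $M\times M$, let $\|\Omega\|_*$ be the least constant such that
\[
\Bigl|\int\phi\,d\Omega\Bigr|\le\|\Omega\|_*\,\e^{m/2}e^{-\dist(p,p')/\sqrt\e}|\phi|_J
\]
for all $p,p'$ and all $\phi$ supported in $B(p,\sqrt\e)\times B(p',\sqrt\e)$.

We use two standard facts about the heat kernel $H_s$ (see \cite{Ei,BGV}). First, for $0<s\le2$,
\begin{equation}\label{gauss}
|\nabla_p^a\nabla_{p'}^bH_s(p,p')|\le C_{ab}\,s^{-(m+a+b)/2}e^{-c\dist(p,p')^2/s},
\end{equation}
and the same holds for the derivative of $H_s$ along a smooth path of metrics. Call a kernel, or its operator, \emph{local} if it satisfies these bounds with $s=\e$. Second, by the short-time expansion, $H_\e(p,p')-k(G(p),G(p'))$ is $\sqrt\e$ times a local kernel. By Lemma~\ref{l:exp}(a), the same is then true of $P_{G,\mu}-E$.

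Local operators are closed under composition and satisfy $|B\sigma|_k\le C_k\|\sigma\|_*$. Multiplying a local kernel by a smooth function that vanishes to order $r$ on the diagonal gives $\e^{r/2}$ times a local kernel. If $B$ is a local operator plus multiplication by a function bounded in every $|\cdot|_k$, then writing $u=u(p)+(u-u(p))$ near each $p$ gives
\begin{equation}\label{freeze}
|Bu|_{J+1}\le C(|B1|_{J+1}+\sqrt\e)\|u\| .
\end{equation}
This and the same subtraction in \eqref{gauss} give, for $i\e\le2$,
\begin{equation}\label{basic}
|(P_{G,\mu}-E)u|_{J+1}\le C\e\|u\|,\qquad\|E^iu\|\le C\|u\|,\qquad|E^iu-u|_J\le C\sqrt{i\e}\,\|u\| .
\end{equation}

The walk $P_{G,\lambda}$ is reversible, with symmetric edge measure
\[
W_{G,\lambda}(dp,dp')=k(G(p),G(p'))\frac{\lambda(dp)\lambda(dp')}{q_{G,\lambda}(p)q_{G,\lambda}(p')} .
\]
Let $u:M\to\R^d$ be smooth and put $\delta=\|u\|+\|\mu_N-\mu\|_*$. The symbols $q,P,W$ and $f_j=P^jG$ refer to the pair $(G,\mu)$. A tilde refers to $(G+u,\mu_N)$, so that $\tilde f_j=\tilde P^j(G+u)$. A dot denotes the derivative at $\theta=0$ along $(G+\theta u,\mu+\theta(\mu_N-\mu))$. The next three lemmas are proved in Appendix~\ref{a:spec}. Only the first involves probability, so $u$ may depend on the sample.

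\begin{lemma}\label{l:noise}
With high probability, $\|\mu_N-\mu\|_*\le\delta_0:=C\sqrt{\log N/n}$.
\end{lemma}

\begin{lemma}\label{l:taylor}
If $\delta\le c$, then for all smooth $g$,
\begin{align*}
|\tilde q-q|_J+\|\tilde W-W\|_*&\le C\delta,&|(\tilde P-P)g|_{J+1}&\le C\sqrt\e\,\delta\|g\|,\\
|\tilde q-q-\dot q|_J+\|\tilde W-W-\dot W\|_*&\le C\delta^2,&|(\tilde P-P-\dot P)g|_{J+1}&\le C\sqrt\e\,\delta^2\|g\| .
\end{align*}
\end{lemma}

Adding these errors over $\tau$ steps would lose a power of $\tau$, and with it the value of $T_*$. We avoid the loss by writing the walk in divergence form. For a symmetric measure $\Omega$ with marginal $\sigma_\Omega$, and a sequence of functions $g=(g_j)_{0\le j\le\tau}$, define the measures
\begin{gather*}
\cB(\Omega,g)_j=(g_{j+1}-g_j)\sigma_\Omega+L_\Omega g_j,\\
\langle L_\Omega g_j,\phi\rangle=\frac12\iint(g_j(p')-g_j(p))(\phi(p')-\phi(p))\,d\Omega .
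\end{gather*}
The form $\cB$ is bilinear, and $\cB(W,g)_j=(g_{j+1}-Pg_j)\sigma_W$. In particular $\cB(W,f)=0$, and likewise $\cB(\tilde W,\tilde f)=0$. We measure sequences in the parabolic norm
\[
[g]=\max_j\|g_j\|+\max_{i<j}\frac{|g_j-g_i|_J}{\sqrt{(j-i)\e}} .
\]
Lemma~\ref{l:exp} shows that $f_j=O(1)$ and $f_{j+1}-f_j=O(\e)$, so $[f]\le C$.

\begin{lemma}\label{l:par}
If $\cB(W,y)=\cB(\Omega,g)+\cB(\Omega',g')$, then
\[
[y]\le C\Bigl(\|y_0\|+\e^{-1/2}\max_j|y_{j+1}-Py_j|_{J+1}+\ell\|\Omega\|_*[g]+\ell\|\Omega'\|_*[g']\Bigr).
\]
\end{lemma}

\begin{proposition}\label{p:quad}
If $\ell\delta\le c$, then $\|\Psi_{\mu_N}(G+u)-\Psi_\mu(G)-\dot f_\tau\|\le C\ell^2\delta^2$. Moreover, $\|\tilde P^\tau g-P^\tau g\|\le C\ell\delta$ for $g$ in a bounded family of smooth functions.
\end{proposition}

\begin{proof}
The difference $y=\tilde f-f$ satisfies
\[
y_0=u,\qquad y_{j+1}-Py_j=(\tilde P-P)\tilde f_j,\qquad\cB(W,y)=\cB(W-\tilde W,\tilde f).
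\]
Lemmas~\ref{l:taylor} and~\ref{l:par} give $[y]\le C\ell\delta(1+[y])$, so $[y]\le C\ell\delta$. The same argument for $\tilde P^jg-P^jg$ proves the second claim. Next, $z=y-\dot f$ satisfies $z_0=0$ and
\begin{align*}
z_{j+1}-Pz_j&=(\tilde P-P)y_j+(\tilde P-P-\dot P)f_j,\\
\cB(W,z)&=\cB(W-\tilde W,y)+\cB(W+\dot W-\tilde W,f),
\end{align*}
because $\cB(W,\dot f)=-\cB(\dot W,f)$. The same two lemmas give $[z]\le C\ell^2\delta^2$.
\end{proof}

We now compute the linear term. Write $u=dG\,V+w$ with $w$ normal, and define
\[
\zeta=\varrho_G^{-1}(\mu_N-\mu),\qquad
\cN\rho=2\e\,dG\,\nabla E(1-E^\tau)\rho,\qquad
\cM_Gu=dG\,V-\cN\dv V+\Pi^\perp E^\tau w .
\]

\begin{proposition}\label{p:lin}
We have
\[
\|\dot f_\tau-\cM_Gu-\cN\zeta\|\le C\sqrt h\,\delta,\qquad
\|\dot q/q-E(\zeta-\dv V)\|_\infty\le C(\|u\|_\infty+\sqrt\e\,\delta).
\]
Also, $\|\Pi E^\tau w\|\le C\sqrt h\|w\|$ for normal $w$.
\end{proposition}

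\begin{proof}
By \eqref{gauss}, $\|E^ib\|\le C((i+1)\e)^{-1/2}|b|_{J+1}$ for $0\le i\le\tau$. Summing over $i$ and using \eqref{basic}, we see that any solution of $y_{j+1}=Py_j+b_j$, or of $y_{j+1}=Ey_j+b_j$, satisfies
\begin{equation}\label{duh}
\max_{j\le\tau}\|y_j-E^jy_0\|\le C\sqrt h\bigl(\|y_0\|+\e^{-1}\max_j|b_j|_{J+1}\bigr).
\end{equation}
We apply this to $\dot f_{j+1}=P\dot f_j+\dot Pf_j$. Let $\dv_\mu V=\dv V+V\log\varrho_G$ and $\rho=\zeta-\dv_\mu V$, so that $\|\rho\|_*\le C\delta$. The direction of differentiation splits into three parts:
\[
(u,\mu_N-\mu)=(dG\,V,(\dv_\mu V)\mu)+(0,\varrho_G\rho)+(w,0).
\]

\emph{Reparametrization.} The first direction pulls back both $G$ and $\mu$ by the flow of $V$. Hence $\dot q=Vq$ and $\dot f_\tau=df_\tau V=(dG+O(h))V$.

\emph{Density.} In the second direction $\dot q/q=Q\rho$, where $Q$ has kernel $k(G(p),G(p'))\varrho_G(p')/q(p)$. So $Q-E$ is $\sqrt\e$ times a local operator. The function $\dot Pf_j$ is obtained by applying to $(1-Q)\rho$ the kernel
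\[
P(p,p')\bigl(f_j(p')-Pf_j(p)\bigr)=2\e\langle\nabla f_j(p),\nabla_pH_\e(p,p')\rangle+\e\cdot(\text{local}).
\]
This identity follows by expanding $f_j$ to first order and differentiating the Gaussian. Put
\[
\psi_j=E(1-E^j)\rho,\qquad z_j=2\e\langle\nabla f_j,\nabla\psi_j\rangle .
\]
Then $|\psi_j|_k\le C_k\delta$ and $\psi_{j+1}=E\psi_j+E(1-E)\rho$. For a smooth vector field $Z$, the commutator $[\Delta,Z]$ has order two, so Duhamel's formula gives $|[E,Z]\psi|_k\le C|\psi|_{k+2}$. Together with \eqref{basic} and $f_{j+1}-f_j=O(\e)$, these facts give
\[
|z_{j+1}-Pz_j-\dot Pf_j|_{J+1}\le C\e\delta .
\]
By \eqref{duh}, $\|\dot f_\tau-z_\tau\|\le C\sqrt h\,\delta$. Finally, $\|z_\tau-\cN\rho\|\le Ch\delta$ and $\|\cN(V\log\varrho_G)\|\le C\sqrt\e\,\delta$.

\emph{Normal displacement.} In the third direction, the logarithmic derivative of the kernel is
\[
\frac1{2\e}\Bigl(\bigl\langle\Pi_p^\perp(G(p')-G(p)),w(p)\bigr\rangle+\bigl\langle\Pi_{p'}^\perp(G(p)-G(p')),w(p')\bigr\rangle\Bigr).
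\]
Both projected chords vanish to second order on the diagonal. Hence $|\dot q|\le C\|w\|_\infty$. Taking $w=\Pi^\perp v$ for arbitrary $v$, we also get $\dot Pf_j=\sqrt\e\,Bv$ with $B$ as in \eqref{freeze}; the factor $\sqrt\e$ comes from $f_j(p')-Pf_j(p)$. For constant $v$, Lemma~\ref{l:exp}(a) gives $\dot Pf_j=O(\e)$. So \eqref{freeze} yields $|\dot Pf_j|_{J+1}\le C\e\|w\|$, and \eqref{duh} gives $\|\dot f_\tau-E^\tau w\|\le C\sqrt h\|w\|$. In the same way $|[\Pi,E]v|_{J+1}\le C\e\|v\|$. Applying \eqref{duh} to $y_j=\Pi E^jw$ proves the last claim and completes the proof.
\end{proof}

\begin{lemma}\label{l:growth}
Let $(G_t)$ be bounded with $G_{t+1}-G_t=O(h)$, and let $\cL_t$ be linear operators with $\|\cL_t-\cM_{G_t}\|\le C\sqrt h$. For every $\eta>0$ and all large $N$,
\[
\|\cL_{t+r-1}\cdots\cL_t\|\le C_\eta\Lambda^{(1+\eta)r}\qquad\text{for all }t,r .
\]
\end{lemma}

\begin{proof}
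Write $\mm$ also for the operator $\mm(-\e\Delta)=1-2\e\Delta E+2\e\Delta E^{\tau+1}$. The tangential part of $\cM_G$ multiplies $\dv V$ by $\mm$. Thus, for fixed $r$,
\[
\cM_G^ru=dG\,V-\cN\sum_{j<r}\mm^j\dv V+E^{r\tau}w
\]
up to an error of norm $C_r\sqrt h\|u\|$.

Consider the Wiener algebra of functions on $\R^m$ that are a constant plus the Fourier transform of an integrable function. The term $2\e\Delta E^{\tau+1}$ has norm at most $C/\tau$ on $L^\infty$, both on $M$ and on $\R^m$. So the symbols $\mm_\tau(|y|^2)$, $1\le\tau\le\infty$, form a compact subset of this algebra. Their spectral radii are $\Lambda_\tau$. By Gelfand's formula and compactness, their $j$th powers have norm at most $C_\eta\Lambda^{(1+\eta/2)j}$, uniformly in $\tau$. For fixed $j$ and $\tau$, the operator $\mm^j-1$ is local, and its kernel, rescaled by $\sqrt\e$, converges to the Euclidean one. Hence the norm of $\mm^j$ on $L^\infty(M)$ is at most the Euclidean norm plus $o(1)$. The bound $C/\tau$ makes this uniform in $\tau$.

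By \eqref{gauss}, $\cM_G$ is uniformly bounded and $\|\cM_{G_{t+1}}-\cM_{G_t}\|\le Ch$. A product of $r$ consecutive operators $\cL_t$ therefore has norm at most $C_\eta\Lambda^{(1+\eta/2)r}+o(1)$. Fix $r$ so large that this is below $\Lambda^{(1+\eta)r}$, and split a general product into blocks of that length.
\end{proof}

\subsection{Convergence to the flow}

\begin{proof}[Proof of Theorem~\ref{t:limit}]
Work on the event of Lemma~\ref{l:noise}. Take $G_t$ from Proposition~\ref{p:ref} with $\e^K\le N^{-2}$, and put $u_t=X_t-G_t$, so that $u_0=0$. Let $\cL_t=D\Psi_\mu(G_t)$. As long as $\ell\|u_t\|$ is small, Propositions~\ref{p:quad} and~\ref{p:lin} give
\[
\|u_{t+1}-\cL_tu_t\|\le C\delta_0+C\ell^2\|u_t\|^2,\qquad\|\cL_t-\cM_{G_t}\|\le C\sqrt h .
\]
Put $\Lambda_+=\Lambda^{1+\eta}$. If $\|u_j\|\le A\delta_0\Lambda_+^j$ for all $j<t$, then Lemma~\ref{l:growth} yields
\[
\|u_t\|\le C\sum_{j<t}\Lambda_+^{t-j}\bigl(\delta_0+\ell^2A^2\delta_0^2\Lambda_+^{2j}\bigr)\le C_1\delta_0\Lambda_+^t\bigl(1+A^2\ell^2\delta_0\Lambda_+^t\bigr).
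\]
For $t\le(1-\eta)T_*$ we have $\delta_0\Lambda_+^t\le Cn^{-\eta^2/2}\sqrt{\log N}$, while $\ell\le C\log N$. So the induction closes with $A=2C_1$, and
\[
\|u_t\|+\delta_0\le\bar\delta:=Cn^{-\eta^2/2}\sqrt{\log N}.
\]
This proves the bound on the positions. The bound on $q_t$ follows from Lemmas~\ref{l:taylor} and~\ref{l:exp}(a). For the solution $f_s$ in the statement, Proposition~\ref{p:quad} and Lemma~\ref{l:exp}(b) show that $\mathbf P_t^\tau f_{th}$ and $f_{(t+1)h}$ differ by at most $C(h^2+\ell\bar\delta)$ at the sample points. Markov matrices do not increase the maximum norm, so these errors add up to at most $C(h+T_*\ell\bar\delta)$.

Finally, $\Lambda\le1+2/e$, so \eqref{window} implies $S/h\le(1-\eta)T_*$ for some $\eta>0$ and all large $N$.
\end{proof}

\subsection{The onset of shattering}

In this subsection $\Delta,E,\mm,\cN,\zeta$ and $\cM$ refer to $G=F_0$. Define
\[
a_t^2=\int_{\R^m}e^{-2|y|^2}\mm(|y|^2)^{2t}\,dy,\qquad b_t=a_t\sqrt{\log N/n}.
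\]
The sequence $a_t$ is log-convex, and $a_{t+1}/a_t$ increases to $\Lambda$. The convergence is uniform in $1\le\tau\le\infty$ by Dini's theorem. Hence, for every $\eta>0$,
\begin{equation}\label{geom}
b_j\le C_\eta\Lambda^{-(1-\eta)(t-j)}b_t\quad(j\le t),\qquad\log a_t=t\log\Lambda+o(t).
\end{equation}
The next lemma, proved in Appendix~\ref{a:spec}, says that $b_t$ is the size of the linearly amplified noise.

\begin{lemma}\label{l:field}
Suppose $h\le N^{-a}$. With high probability, $\|e^{\e\Delta/2}\mm^t\zeta\|_\infty\le Cb_t$ for all $t\le2T_*$. There is $c_1>0$ such that, for any deterministic $t\le2T_*$, with high probability $\max E\mm^t\zeta\ge c_1b_t$ and $\min E\mm^t\zeta\le-c_1b_t$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:onset}]
Keep $G_t$ and $u_t$ from the previous proof. For $t\le2T_*$ we have $G_t=F_0+O(h\log N)$. With $\delta=\|u_t\|+\delta_0$, Propositions~\ref{p:quad} and~\ref{p:lin} therefore give
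\[
\|u_{t+1}-\cM u_t-\cN\zeta\|\le C\ell^2\delta^2+N^{-a/3}\delta\qquad\text{if }\ell\delta\le c .
\]
The linear recursion $\bar u_{t+1}=\cM\bar u_t+\cN\zeta$, $\bar u_0=0$, has the tangential solution
\[
\bar u_t=dF_0\bar V_t=\cN\sum_{j<t}\mm^j\zeta,\qquad\zeta-\dv\bar V_t=\mm^t\zeta .
\]
By Lemma~\ref{l:field}, \eqref{gauss} and \eqref{geom}, we have $\|\bar u_t\|\le Cb_t$ and $\|\bar u_t\|_\infty\le C\sqrt\e\,b_t$. Also $\delta_0\le Cb_t$.

Fix $\eta<\min\{1/3,a/12\}$ and a small $c_2>0$. Suppose that $b_t\le c_2/\ell^2$ and that $\|u_j-\bar u_j\|\le b_j$ for all $j<t$. Lemma~\ref{l:growth} and \eqref{geom} give
\begin{equation}\label{close}
\|u_t-\bar u_t\|\le C\sum_{j<t}\Lambda^{(1+\eta)(t-j)}\bigl(\ell^2b_j^2+N^{-a/3}b_j\bigr)\le(Cc_2+o(1))\,b_t .
\end{equation}
The quadratic terms form a geometric series because $1+\eta<2(1-\eta)$. The linear terms are $o(b_t)$ because $\Lambda^{2\eta t}\le n^{2\eta}$. For small $c_2$ the induction closes.

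Now let $t$ be the last step with $b_t\le c_2/\ell^2$. Then $b_t\ge c_2/(2\ell^2)$, and $t=(1+o(1))T_*$ by \eqref{geom}. Lemma~\ref{l:taylor}, Proposition~\ref{p:lin} and \eqref{close} give
\[
\bigl\|q_{X_t,\mu_N}/\varrho_{th}-1-E\mm^t\zeta\bigr\|_\infty\le(Cc_2+o(1))\,b_t .
\]
Choose $c_2$ with $Cc_2\le c_1/4$. By Lemma~\ref{l:field}, the ratio $q_{X_t,\mu_N}/\varrho_{th}$ exceeds $1+c_1b_t/2$ somewhere on $M$ and is below $1-c_1b_t/2$ elsewhere. Its gradient is at most $C\e^{-1/2}$. With high probability, every point of $M$ lies within distance $C(\log N/N)^{1/m}=C\sqrt\e(\log N/n)^{1/m}$ of a sample point. So both inequalities hold at sample points, up to an error $o(b_t)$.
\end{proof}

\subsection{A circle that shrinks too slowly}

Here symmetry lets us follow one density wave far into the nonlinear regime. Fix a large absolute constant $\xi_0$, and then take $\e$ small. Put
\[
\kappa_0=e^{-8\xi_0},\qquad\nu=\lceil\sqrt{\xi_0/\e}\,\rceil,\qquad b=\lceil N_0/\nu\rceil\ge4,\qquad N=b\nu,\qquad\psi_j=2\pi j/b .
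\]
Consider configurations in $\mathbb C$ of the form
\[
x(j)=R(1+\nu^{-2}u_j)e^{i\phi_j/\nu},
\]
where $u$ is even in $j$, $\phi-\psi$ is odd, and both are $b$-periodic. These symmetries are preserved by \eqref{alg}. Let $\langle\cdot\rangle$ be the average over a period. Normalize $R$ by $\langle u\rangle=0$, and let $z=\langle\cos\phi\rangle$ be the amplitude of the wave. Call the configuration \emph{admissible} if
\[
\tfrac12\le R\le1,\qquad z\ge\tfrac1{4b},\qquad|u_j|\le z/\xi_0,\qquad0\le\phi_j\le\psi_j\ \text{ for }0\le j\le b/2 .
\]
The following lemma is proved in Appendix~\ref{a:circle}.

\begin{lemma}\label{l:circle}
One step of \eqref{alg} takes an admissible configuration to one with $|u_j'|\le z/\xi_0$ and $\phi_j'=\phi_j-\lambda_jz\sin\phi_j$, where $\kappa_0\le\lambda_j\le1/2$. Moreover $R'^2\ge R^2-3h$, and $R'^2\ge R^2-2h(1-\kappa_0)$ if $z\ge1/8$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:circle}]
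By Taylor's formula,
\[
\cos(\phi-\lambda\sin\phi)\ge\cos\phi+\tfrac\lambda2\sin^2\phi\qquad(0\le\lambda\le1).
\]
Start from $R=1$, $u=0$ and $\phi=\psi-b^{-1}\sin\psi$. Each vertex has moved by at most $1/N$, and $z\ge1/(4b)$. By Lemma~\ref{l:circle}, $z$ never decreases and $R^2\ge1-3th$. The points stay in the unit disc, so the configuration remains admissible for $th\le1/4$.

Since $\cos\phi_j\ge\cos\psi_j$, we have $|\langle\cos2\phi\rangle|=|\langle\cos2\phi-\cos2\psi\rangle|\le4z$. While $z\le1/8$, this gives $\langle\sin^2\phi\rangle\ge1/4$, and so $z'\ge(1+\kappa_0/8)z$. Hence $z\ge1/8$ after at most $t_1\le C\kappa_0^{-1}\log N_0$ steps. At $t=\lfloor1/(4h)\rfloor$ we get
\[
R^2\ge1-3ht_1-\tfrac12(1-\kappa_0)\ge\tfrac12+\tfrac14\kappa_0,
\]
provided $h\log N_0$ is small enough. Every point has modulus at least $R(1-\nu^{-2})$.
\end{proof}

\section{Topological properties of the limit}\label{s:top}

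Huguet et al.\ \cite{Hu} summarize the process by the Vietoris--Rips persistence diagrams $\mathcal D(\mathsf X_t)$. We can now say what these diagrams estimate. Let $d_b$ denote the bottleneck distance.

\begin{corollary}\label{c:ph}
Assume \eqref{window}. There is $c>0$ such that, with high probability and in every homological degree,
\[
\max_{t\le S/h}d_b\bigl(\mathcal D(\mathsf X_t),\mathcal D(F_{th}(M))\bigr)\le Ch+N^{-c}.
\]
\end{corollary}

\begin{proof}
The sample is $C(\log N/N)^{1/m}$-dense in $M$ with high probability. So Theorem~\ref{t:limit} bounds the Hausdorff distance between $\mathsf X_t$ and $F_{th}(M)$. For compact sets, $d_b$ is at most twice that distance \cite{CSO}.
\end{proof}

An embedded closed plane curve, or a uniformly convex closed hypersurface, remains smooth and embedded under the flow until a finite time $S_*$, when it shrinks to a point $x_*$ \cite{GH,Gr,Hui}. For a curve, $S_*$ is the enclosed area divided by $2\pi$. Put $F_s\equiv x_*$ for $s\ge S_*$. For these shapes we obtain the entire condensation history.

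\begin{corollary}
Let $F_0(M)$ be such a curve or hypersurface, and suppose $\liminf h\log n\ge2S_*\log(1+2/e)$. Then
\[
\sup_{t\ge0}\max_i|x_t(i)-F_{th}(p_i)|\to0\quad\text{in probability},
\]
and the persistence diagrams converge uniformly over all $t\ge0$.
\end{corollary}

\begin{proof}
Given $r>0$, choose $S<S_*$ such that $F_s(M)\subset B(x_*,r)$ for all $s$ from slightly before $S$ onward. Condition \eqref{window} holds, so Theorem~\ref{t:limit} covers $t\le S/h$. With high probability it places the data in $B(x_*,2r)$ at step $\lfloor S/h\rfloor$. Later points are convex combinations of these and stay in that ball. The claim on diagrams follows as in Corollary~\ref{c:ph}.
\end{proof}

\section{Discussion}

Diffusion condensation runs on two clocks. The geometry advances by time $\tau\e$ per step along mean curvature flow. The sampling noise grows by a factor of up to $\Lambda_\tau$ per step, and this factor stays bounded as $\tau$ grows. This accounts for the effect of the diffusion time observed in \cite{Hu}, and \eqref{window} gives a rule for choosing it. Theorem~\ref{t:onset} also bears on the conjecture of \cite{Br}: the density variation created by random sampling alone starts the clumping, on every manifold.

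Three limitations should be noted. For random samples we prove the onset of shattering, but not the later collapse into separate clusters; our proof of macroscopic failure uses a symmetric configuration. We do not claim that the constant in \eqref{window} is optimal, since over macroscopic times the changing metric can move a wave out of the most unstable band. Finally, apart from extinction at a point, our results stop before the first singularity or self-intersection of the flow.

\appendix

\section{Proofs of Lemmas~\ref{l:exp} and~\ref{l:hol}}\label{a:geo}

\begin{proof}[Proof of Lemma~\ref{l:exp}]
Points far from $p$ contribute exponentially little to $\int k(G(p),G(p'))f(p')\,d\vol_G$. Near $p$, substitute $p'=\exp_p(\sqrt\e\,y)$, so that
\[
|G(p')-G(p)|^2/\e=|y|^2+O(\e|y|^4).
\]
Expand the integrand in $\sqrt\e$. The odd terms integrate to zero. We obtain a complete expansion in powers of $\e$ that begins with $f+\e(\Delta_Gf+\omega f)$, where $\omega$ is a smooth function; compare \cite{CL}. After the substitution the integrand is smooth in $p$ and in any parameters, so the expansion can be differentiated. In particular $\varrho_G/q_{G,\mu}=1+O(\e)$. Taking quotients gives
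\[
Pf\sim f+\e\Delta_Gf+\sum_{l\ge2}\e^lA_l(G)f,
\]
where the $A_l(G)$ are differential operators whose coefficients depend smoothly on finitely many derivatives of $G$. This proves (a).

Insert $f(s)=\sum_{l<K'}\e^lf^{(l)}(s)$ in the relation $f(s+\e)=Pf(s)$ and match powers of $\e$. This gives $f^{(0)}(s)=e^{s\Delta_G}f$. For $l\ge1$ it gives a heat equation for $f^{(l)}$, forced by derivatives of the earlier terms, which we solve with $f^{(l)}(0)=0$. The residual is $O(\e^{K'+1})$. Since $P$ is a contraction on $C^0$ and $\|P\|_{C^0\to C^k}\le C\e^{-k/2}$, we get
\[
\|P^jf-f(j\e)\|_{C^k}\le C\e^{K'-k/2}\qquad(j\le\tau).
\]
As $K'$ is arbitrary, the expansion holds in every $C^k$. Solutions of linear heat equations depend smoothly on time, coefficients and data. This gives (b). Taking $f=G$ and $\Theta_l=(f^{(l)}(h)-f^{(l)}(0))/h$ gives (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:hol}]
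The space $H^{k-2}$ is an algebra, so $u\mapsto\Delta_{G+u}$ is a bounded holomorphic map from a complex ball in $H^k$ to the operators $H^k\to H^{k-2}$. Let $|\lambda|\ge1$ and $|\arg\lambda|\le3\pi/4$. By the spectral theorem, $(\lambda-\Delta_G)^{-1}$ has norm at most $C$ from $H^{k-2}$ to $H^k$, and at most $C/|\lambda|$ on $H^k$. A Neumann series gives the same bounds for $\Delta_{G+u}$ when $u$ lies in a smaller ball. Represent $e^{h\Delta_{G+u}}$ by the resolvent integral over the boundary of $\{|\lambda|\ge1/h,\ |\arg\lambda|\le3\pi/4\}$. Then $\Phi(G+u)$ is holomorphic and bounded in $H^k$, uniformly in $h\le1$. Cauchy's estimate proves the claim.
\end{proof}

\section{Proofs of Lemmas~\ref{l:noise}, \ref{l:taylor}, \ref{l:par} and~\ref{l:field}}\label{a:spec}

We use Bernstein's inequality in a Hilbert space \cite{Pi}. If the $Z_i$ are independent and centered, with $\|Z_i\|\le A$ and $\sum\EE\|Z_i\|^2\le B$, then $\|\sum Z_i\|>r$ has probability at most $2\exp(-cr^2/(B+Ar))$.

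\begin{proof}[Proof of Lemma~\ref{l:noise}]
Choose at most $C\e^{-m/2}\le CN$ cutoff functions $\chi$ at scale $\sqrt\e$, so that on each ball of radius $\sqrt\e$ one of them equals one. In coordinates rescaled by $\sqrt\e$, the measures $\chi(\delta_{p_i}-\mu)$ are independent centered vectors in $H^{-m}(\R^m)$. Their norms are at most $C$, and their second moments are at most $C\e^{m/2}$. So their sum has norm at most $C\sqrt{n\log N}$ with probability $1-N^{-2}$. Divide by $N$ and take a union bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:taylor}]
For $0\le\theta\le1$, the map $G+\theta u$ is uniformly bi-Lipschitz. The function $(u(p')-u(p))/\sqrt\e$ is at most $C\delta(1+\dist(p,p')/\sqrt\e)$, and so are its scaled derivatives up to order $J+1$. Hence the $r$th $\theta$-derivative of the kernel, $r\le2$, satisfies the bounds of a local kernel times $\delta^r$, with up to $J+1$ derivatives in each variable.

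The measure $\mu+\theta(\mu_N-\mu)$ is bounded in $\|\cdot\|_*$, and its $\theta$-derivative has norm at most $\delta$. A partition of unity at scale $\sqrt\e$ now shows that the $r$th derivative of $q$ is at most $C\delta^r$ in $|\cdot|_{J+1}$. The same follows for the denominator of $P$, and both stay bounded below.

For $W$, use the bound $|\iint\phi\,d\sigma\,d\sigma'|\le C\e^m\|\sigma\|_*\|\sigma'\|_*|\phi|_{2m}$ on each product of two balls. For $Pg$ near a point $p$, replace $g$ by $g-g(p)$. This does not change the $\theta$-derivatives and gains the factor $\sqrt\e\|g\|$. Taylor's formula in $\theta$ gives all the claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:par}]
We first show that $Y_r=\sum_{j<r}E^{r-j}\cB(\Omega,g)_j$ satisfies
\begin{equation}\label{bil}
[Y]\le C\ell\,\|\Omega\|_*[g].
\end{equation}
Normalize $\|\Omega\|_*=[g]=1$ and write $\sigma=\sigma_\Omega$. Test $\Omega$ against the heat kernel, using \eqref{gauss} and a partition of unity at scale $\sqrt\e$ in both variables. For $1\le i\le\tau$, $a\ge0$ and any smooth $v$, this gives
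\begin{align*}
\|\nabla^aE^i(v\sigma)\|_\infty+i\,\|\nabla^a(E-1)E^i(v\sigma)\|_\infty&\le C(i\e)^{-a/2}|v|_J,\\
\|\nabla^aE^iL_\Omega v\|_\infty&\le C\e\,(i\e)^{-(a+1)/2}\|v\| .
\end{align*}
In the second line, each of the two differences in $L_\Omega$ contributes $\sqrt\e$ times a gradient. Powers of $\dist(p,p')/\sqrt\e$ are absorbed by the exponential weight in $\|\Omega\|_*$.

Summation by parts gives
\[
Y_r=E^r\bigl((g_r-g_0)\sigma\bigr)+\sum_{0<j<r}(E-1)E^{r-j}\bigl((g_j-g_r)\sigma\bigr)+\sum_{j<r}E^{r-j}L_\Omega g_j .
\]
Since $|g_j-g_r|_J\le\sqrt{(r-j)\e}$, we obtain
\[
|Y_r|_J\le C\sqrt{r\e}+C\sum_{i\le r}\sqrt{\e/i}\le C\sqrt{r\e},\qquad
|\nabla Y_r|_J\le C+C\sum_{i\le r}\frac1i\le C\ell .
\]
The first bound, applied to the shifted sequence $(g_{r+j})_j$, gives $|Y_{r+i}-E^iY_r|_J\le C\sqrt{i\e}$. Together with \eqref{basic}, this proves \eqref{bil}.

Let $W_E=H_\e\,\vol_G\otimes\vol_G$ be the edge measure of $E$. Then $\|W_E-W\|_*\le C\sqrt\e$, and
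\[
y_{j+1}-Ey_j=\cB(W_E,y)_j=\cB(W_E-W,y)_j+\cB(\Omega,g)_j+\cB(\Omega',g')_j .
\]
Since $Ey_r=E^{r+1}y_0+\sum_{j<r}E^{r-j}(y_{j+1}-Ey_j)$, the bounds \eqref{bil} and \eqref{basic} give
\[
[Ey]\le C\|y_0\|+C\ell\bigl(\sqrt\e\,[y]+\|\Omega\|_*[g]+\|\Omega'\|_*[g']\bigr).
\]
Finally, $y_{j+1}=Ey_j+(P-E)y_j+(y_{j+1}-Py_j)$, so by \eqref{basic},
\[
[y]\le C\bigl(\|y_0\|+[Ey]+\sqrt\e\,[y]+\e^{-1/2}\max_j|y_{j+1}-Py_j|_{J+1}\bigr).
\]
The terms containing $[y]$ can be absorbed because $\ell\sqrt\e\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:field}]
Let $\phi(\xi)$ be $e^{-\xi}\mm(\xi)^t$ or $e^{-\xi/2}\mm(\xi)^t$. In both cases $\int\phi(|y|^2)^2dy\asymp a_t^2$, because $\mm\le1.1<\Lambda$ outside a fixed interval. Let $\Gamma$ be the kernel of $\phi(-\e\Delta)$. The field of interest is
\[
Z(p)=\phi(-\e\Delta)\zeta(p)=\frac1N\sum_i\Bigl(\frac{\Gamma(p,p_i)}{\varrho_0(p_i)}-1\Bigr).
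\]
For orthonormal eigenfunctions $e_l$ of $-\Delta$ with eigenvalues $\lambda_l$, the local Weyl law \cite{Ho} states that
\[
\sum_{\lambda_l\le\lambda}e_l(p)^2=c_m\lambda^{m/2}+O(1+\lambda^{(m-1)/2})\quad\text{uniformly in }p .
\]
By \eqref{geom}, $\Lambda^t=N^{o(1)}a_t$ for $t\le2T_*$. Integration by parts in the Weyl law therefore gives
\[
\int\Gamma(p,\cdot)^2=\sum_l\phi(\e\lambda_l)^2e_l(p)^2\asymp\e^{-m/2}a_t^2 .
\]
The Cauchy--Schwarz inequality and \eqref{gauss} give $|\Gamma|\le C\e^{-m/2}\Lambda^t$. So $Z(p)$ has variance comparable to $a_t^2/n$, and each summand is at most $n^{-1/2+o(1)}$ standard deviations. The Lipschitz constant of $Z$ is polynomial in $N$. Bernstein's inequality on a net of polynomial size proves the upper bound.

For the lower bound, composing the factors of $\phi$ and using \eqref{gauss} gives
\[
|\Gamma(p,p')|\le C^{t+1}\e^{-m/2}e^{-\dist(p,p')/\sqrt h}.
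\]
For small $\gamma>0$, choose $\lceil N^\gamma\rceil$ points at mutual distance at least $N^{-a/4}$. The correlation of $Z$ at two of them is at most $C\e^{m/2}$ in absolute value. The Berry--Esseen theorem \cite{Be} bounds the error of the Gaussian approximation on convex sets, in dimensions one and two, by a constant times the sum of the normalized third moments. Here that sum is $n^{-1/2+o(1)}$.

Consider the events that $Z$ exceeds $\sqrt{\gamma\log N}$ standard deviations at the chosen points. Their pairwise covariances are at most $N^{-c}$, with $c>0$ independent of $\gamma$. For $\gamma<c$, each has probability $N^{-\gamma/2+o(1)}$. By Chebyshev's inequality, one of them occurs with high probability. The same argument applies to $-Z$.
\end{proof}

\section{Proof of Lemma~\ref{l:circle}}\label{a:circle}

Put $\xi=\e\nu^2/R^2\in[\xi_0,8\xi_0]$ and $\kappa=e^{-\xi}\ge\kappa_0$. In this appendix the constants in $O(\cdot)$ are absolute, $\xi_0$ is large, and $\nu$ is large in terms of $\xi_0$.

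\emph{Harmonics.} We have $|\langle\cos l\phi\rangle|\le l^2z$ for all $l\ge1$. For $l\ge b$ this follows from $z\ge1/(4b)\ge b^{-2}$. For $l<b$, use $\langle\cos l\psi\rangle=0$, the inequality $\cos\phi_j\ge\cos\psi_j$, and the Lipschitz constant $l^2$ of the $l$th Chebyshev polynomial. The averages of sines vanish by symmetry. So for every $2\pi$-periodic $g$ of mean zero,
\begin{equation}\label{harm}
\|\varphi\mapsto\langle g(\phi-\varphi)\rangle\|_{C^1}\le Cz\|g\|_{C^5}.
\end{equation}

\emph{The kernel.} Let $\mathsf s(Y)=\nu\sin(Y/\nu)$ and $\mathsf c(Y)=\nu^2(1-\cos(Y/\nu))$. Consider a point $y=R(1+\nu^{-2}\upsilon)e^{i\varphi/\nu}$ with $|\upsilon|\le z$, and put $Y=\phi_j-\varphi$. Up to a constant factor,
\[
k(y,x(j))=\exp\Bigl(-\frac{(\upsilon-u_j)^2}{4\xi\nu^2}-(1+\nu^{-2}\upsilon)(1+\nu^{-2}u_j)\frac{\mathsf c(Y)}{2\xi}\Bigr).
\]
For $\chi\in\{1,\mathsf s,\mathsf c\}$, let $\vartheta_\chi$ be the sum of the $\nu$ translates of $\chi e^{-\mathsf c/2\xi}$ by multiples of $2\pi$. Normalize all three by the constant that gives $\vartheta_1$ mean one. By dominated convergence and Poisson summation, as $\nu\to\infty$ they converge in $C^5$, uniformly in $\xi$, to
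\[
\vartheta=1+2\sum_{l\ge1}\kappa^{l^2}\cos lY,\qquad-2\xi\vartheta',\qquad\xi\vartheta+2\xi^2\vartheta'' .
\]
Thus, up to remainders of mean zero and $C^5$ norm at most $\kappa^2$,
\[
\vartheta_1=1+2\kappa\cos Y,\qquad\vartheta_{\mathsf s}=4\xi\kappa\sin Y,\qquad\vartheta_{\mathsf c}=\bar c+(2\xi-4\xi^2)\kappa\cos Y,
\]
where $\bar c=\xi+O(\kappa)$ is a constant. Restoring $\upsilon$ and $u_j$ changes these sums by at most $C(\xi_0)z\nu^{-2}\le\kappa^2z$ in $C^1$. By \eqref{harm}, the weights $w_j\propto1/q(j)$, normalized by $\langle w\rangle=1$, are $1+O(\kappa z)$.

Let $\EE$ be the expectation over one step of the walk from $y$. For $b$-periodic $g$, the quantity $\EE[\chi(Y)g]$ is the quotient of $\langle wg\,\vartheta_\chi(\phi-\varphi)\rangle$ by $\langle w\,\vartheta_1(\phi-\varphi)\rangle$, up to the changes just described. Using \eqref{harm}, we obtain, with errors in $C^1$ as functions of $\varphi$,
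\[
\EE[\mathsf s(Y)]=-4\xi\kappa z\sin\varphi+O(\kappa z),\qquad
\EE[\mathsf c(Y)]=\bar c-4\xi^2\kappa z\cos\varphi+O(\xi\kappa z).
\]
If $\langle g\rangle=0$ and $|g|\le z/\xi_0$, then $\EE[g\cos(Y/\nu)]$ and $\EE[g\,\mathsf s(Y)]$ are $O(\kappa z)$ in the same sense.

\emph{The $\tau$ steps of the walk.} We show by induction on $r$ that
\[
(\mathbf P^r\mathsf X)(j)=R_re^{i\phi_j/\nu}\bigl(1+\nu^{-2}u_j^{(r)}+i\nu^{-1}v_j^{(r)}\bigr),\qquad|u^{(r)}|,|v^{(r)}|\le z/\xi_0,
\]
where $R_r>0$, the sequence $u^{(r)}$ is even with mean zero, and $v^{(r)}$ is odd. This holds for $r=0$. By the estimates above,
\begin{multline*}
\EE\bigl[e^{iY/\nu}(1+\nu^{-2}u^{(r)}+i\nu^{-1}v^{(r)})\bigr]\\
=1+\nu^{-2}\bigl(-\bar c+4\xi^2\kappa z\cos\varphi+O(\xi\kappa z)\bigr)+i\nu^{-1}\bigl(-4\xi\kappa z\sin\varphi+O(\kappa z)\bigr).
\end{multline*}
For fixed $\upsilon$, the imaginary part is odd and $2\pi$-periodic in $\varphi$. It vanishes at $0$ and $\pi$, so its error term is in fact $O(\kappa z|\sin\varphi|)$. Set $y=x(j)$ and divide by the average of the real part. This gives
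\begin{gather*}
\frac{R_{r+1}}{R_r}=1-\frac\e{R^2}\bigl(1-4\xi\kappa z^2+O(\kappa)\bigr),\\
u^{(r+1)}=O(\xi^2\kappa z),\qquad v^{(r+1)}=-(4\xi+O(1))\kappa z\sin\phi .
\end{gather*}
For large $\xi_0$ the induction closes.

Now pass to polar coordinates at $r=\tau$. We get $u'=O(\xi^2\kappa z)$ and $\phi'=\phi-(4\xi+O(1))\kappa z\sin\phi$, which are the first two claims. Since $R'\ge R_\tau$, Bernoulli's inequality gives
\[
R'^2\ge R^2-2h\bigl(1-4\xi\kappa z^2+O(\kappa)\bigr).
\]
The bracket is at most $3/2$. When $z\ge1/8$ we have $4\xi z^2\ge\xi_0/16$, so it is at most $1-\kappa_0$. \qed

\end{document}
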